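# Offline Reinforcement Learning without Dynamic Closure: The Exact Sample Complexity Exponent

Claude

*Autonomous unpublished manuscript*

We determine how many offline transitions are needed to reach precision $\epsilon$ when the function class is only assumed to contain the target $Q$-function. The answer is governed by one number, $r_*$. For a concentration coefficient $\kappa$ and a discount factor $\gamma$, it is the smallest $r\ge2$ such that
$$(\kappa-1)\,\gamma^r\,(r-1)^{r-1}\le(1-\gamma)\,r^r. \tag{1}$$
For fixed $\kappa$ and $\gamma$, and up to logarithms, finite classes have minimax sample complexity $\epsilon^{-r_*}\log|\mathcal F|$. For a Besov ball $B^\alpha_{p,q}$ in dimension $d$, with a data density bounded above and below, the minimax rate is that of nonparametric regression under the $L^{r_*}$ loss. The usual complexity $\epsilon^{-2-d/\alpha}$ therefore survives the removal of Bellman closure exactly when $r_*\le p(1+2\alpha/d)$. The upper bounds rest on a sharp inequality for power-bounded Markov kernels, and the lower bounds are built from its extremal chain.

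## 1 Introduction

Nguyen-Tang (2021, Chapter 5) analyzes offline reinforcement learning (RL) with deep ReLU networks and obtains a sample complexity of order $\epsilon^{-2-2d/\alpha}$. The aim is to carry the spatial adaptivity of deep networks (Suzuki, 2019) from regression over to RL. Two assumptions make this possible. *Besov dynamic closure* asks that the Bellman image of every network, under every policy, be a Besov function. *Uniform concentration* asks that the data cover every policy. The thesis ends by asking whether non-uniform coverage can support non-linear function approximation.

Closure has no counterpart in regression, where only the target needs to be regular. It also fails easily, since deterministic dynamics do not smooth the functions they act on. We therefore ask what can be learned when the target alone is regular, and whether spatial adaptivity still pays. Our contributions are as follows.

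- We identify the exact exponent of $1/\epsilon$ without closure, for finite classes and for Besov balls, at every $\gamma\in(0,1)$ and $\kappa>2$.
- We locate a phase transition for Besov targets. Beyond it, no algorithm attains the usual regression rate. As $\gamma\to1$, the benefit of spatial adaptivity disappears entirely.
- For general classes, including deep ReLU networks, our upper bound needs coverage only of the target policy and of the initial state-action pairs. This answers the coverage question of the thesis for its own measure of sub-optimality.

## 2 Related Work

**With closure.** Analyses of fitted $Q$-iteration assume that the Bellman images of the class can be approximated within it (Munos and Szepesvári, 2008; Chen and Jiang, 2019; Nguyen-Tang et al., 2021). Their exponents of $1/\epsilon$ do not depend on $\kappa$ or $\gamma$.

**Upper bounds without closure.** Xie and Jiang (2021) obtain $\epsilon^{-4}\log|\mathcal F|$ under a stronger coverage condition, which bounds every transition density relative to the data. Chen and Qi (2022) obtain regression rates for policy evaluation under conditions that also include bounded transition densities. Van der Laan and Kallus (2025) restore contraction by estimating an occupancy ratio. Chen et al. (2026) treat Hölder $Q^*$ with the help of diffusion models. We use no model of the transitions or of a density ratio.

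**Lower bounds.** Foster et al. (2022) show that realizability and coverage from the initial state give no bound independent of the number of states. For data generated by policies, their lower bound is at most of order $\min\{2^{\kappa/32},2^{1/(1-\gamma)}\}$. Jia et al. (2024) prove a lower bound exponential in the horizon for policy evaluation, with a coefficient polynomial in the horizon. Neither determines the dependence on $\epsilon$ at fixed $\kappa$ and $\gamma$. We borrow their device of hiding latent types in a large state space.

**Techniques.** Testing Bellman residuals against functions built from pairs of candidates goes back to Xie and Jiang (2021); see also Zanette and Wainwright (2022) and van der Laan et al. (2026). Selecting the smallest approximate supersolution is the idea of approximate linear programming (de Farias and Van Roy, 2003). Our multiscale tests follow Nemirovski (2000), and our adaptive partitions follow Birman and Solomjak (1967). The two regimes of $L^r$ regression are classical (Donoho et al., 1995; Nemirovski, 2000).

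## 3 Preliminaries

We consider a Markov decision process with state space $\mathcal S=[0,1]^d$, finite action space $\mathcal A$, transition kernel $P$, initial distribution $\rho$ and discount $\gamma\in(0,1)$. Let $\mathcal X=\mathcal S\times\mathcal A$. As in the thesis, rewards and values lie in $[0,1]$. The data are $n$ independent tuples $(x_i,R_i,s_i')$, where $x_i=(s_i,a_i)\sim\mu$, $R_i$ is the reward and $s_i'\sim P(\cdot|x_i)$. We write $\mathbb E_n$ for the sample average and $\|\cdot\|_r$ for the $L^r(\mu)$ norm. For a policy $\pi$, let $(\pi f)(s)=\sum_a\pi(a|s)f(s,a)$, and let $P^\pi$ be the induced kernel on $\mathcal X$.

**Off-policy evaluation (OPE).** The target policy $\pi$ is given. We set $Q=Q^\pi$ and $V_f=\pi f$. The error of an estimate $\hat V$ is $|\hat V-\mathbb E_\rho V_Q|$.

**Off-policy learning (OPL).** We set $Q=Q^*$ and $V_f=\max_af(\cdot,a)$. The target policy $\pi$ is a greedy policy for $Q^*$. Following the thesis,
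$$\mathrm{SubOpt}(\hat\pi)=\mathbb E_\rho\big[V_Q(s)-Q(s,\hat\pi(s))\big].$$

In both tasks the residual $\xi_f=f(x)-R-\gamma V_f(s')$ satisfies $\mathbb E[\xi_Q\mid x]=0$.

### 3.1 Regularity

**Assumption 1 (Realizability).** $Q$ belongs to a known class $\mathcal F$ of functions $\mathcal X\to[0,1]$.

We measure the size of $\mathcal F$ by a bound on its covering numbers,
$$\log N(\epsilon,\mathcal F,\|\cdot\|_\infty)\le D\epsilon^{-\beta}\log(e/\epsilon),\qquad 0<\epsilon\le1, \tag{2}$$
where $1\le D\le n$ and $\beta\ge0$. A finite class has $\beta=0$ and $D=1\vee\log|\mathcal F|$. ReLU networks with depth $L$, width $m$ and $S$ nonzero weights bounded by one have $\beta=0$ and $D\lesssim SL\log(m+d)$ (Schmidt-Hieber, 2020, Lemma 5).

Let $1\le p,q\le\infty$ and suppose that
$$\tau:=\alpha-d/p>0.$$
The Besov norm is $\|g\|_B=\|g\|_{L^p}+\|t^{-\alpha}\omega_M(g,t)_p\|_{L^q(dt/t)}$, where $\omega_M$ is the modulus of smoothness of order $M=\lfloor\alpha\rfloor+1$. Let $\bar B$ consist of the $f:\mathcal X\to[0,1]$ for which every $f(\cdot,a)$ is continuous and has Besov norm at most one. This ball satisfies (2) with $\beta=d/\alpha$ and constant $D$ (Nickl and Pötscher, 2007).

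We call $\mu$ *regular* if each $\mu(\cdot,a)$ has a Lebesgue density between two fixed positive constants.

### 3.2 Coverage

**Assumption 2 (Concentration).** For some $\kappa>1$ and $\kappa_0<\infty$,
$$\mu(P^\pi)^t\le\kappa\mu\quad\text{for all }t\ge1,\qquad \rho\le\kappa_0\,\mu(\cdot,a)\quad\text{for all }a.$$
The *all-policy form* requires the first inequality for every stationary policy.

In the thesis, $\mu$ is the discounted occupancy of a behaviour policy, and every distribution reachable from $\rho$ is at most $\kappa_\mu\mu$. Here policies may be non-stationary, as its error propagation requires. Then $\mu(P^\pi)^t$ is a mixture of reachable distributions, so the all-policy form holds with $\kappa=\kappa_0=\kappa_\mu$. For general $\mu$, coverage from $\rho$ alone would give no rate (Foster et al., 2022).

An estimate $\hat Q$ gives an OPE error of at most $\kappa_0\|\hat Q-Q\|_1$. Its greedy policy has sub-optimality at most $2\kappa_0\|\hat Q-Q\|_1$. If also $\kappa_\mu<\infty$, the performance difference lemma gives
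$$\mathrm{SubOpt}(\hat\pi)\le\mathbb E_\rho[V^*-V^{\hat\pi}]\le\frac{2\kappa_\mu}{1-\gamma}\|\hat Q-Q\|_1.$$
In that case our rates also hold for the full value gap.

The ratio of the right side of (1) to its left side increases to infinity with $r$, so $r_*=r_*(\kappa,\gamma)$ is well defined. Directly from (1),
$$r_*=2\iff\gamma(1+\sqrt\kappa)\le2,\qquad \lim_{\gamma\to1}(1-\gamma)r_*=W\!\Big(\frac{\kappa-1}{e}\Big),$$
where $W$ is the Lambert function.

Throughout, $\ell=\log n$, and $\eta$ is the power of two in $(\ell^{-2}/2,\ell^{-2}]$. The constants $c,C>0$ may change from line to line. They may depend on $\kappa,\gamma,\beta,\alpha,p,q,d,|\mathcal A|$ and the regularity constants, but not on $n$ or $D$. We take $n$ larger than such a constant.

## 4 Algorithms and Main Results

### 4.1 Algorithms

Both algorithms discard candidates whose residuals fail a family of tests. If no candidate remains, the output is arbitrary.

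**Algorithm 1 (General classes).** Let $r=(r_*\vee(2+\beta))+1/\ell$ and $K=\lceil\log_2n\rceil$.

1. For $0\le k\le K$, set $\lambda_k=2^{-k}$. Take a minimal $\eta\lambda_k$-net $\mathcal F_k$ of $\mathcal F$ with values in $[0,1]$, and let $[f]_k$ be a nearest net point to $f$. Define
$$J_k(y)=\big((y\vee\tfrac{\lambda_k}2)\wedge\lambda_k\big)^{r-1}-\big(\tfrac{\lambda_k}2\big)^{r-1},\qquad t_k=\frac{9\lambda_k^{r-2}}{\eta n}\log\big(2n(K+1)|\mathcal F_k|^2\big).$$
2. Call $f\in\mathcal F$ *feasible* if, for every $k$ and every $g\in\mathcal F_k$,
$$\mathbb E_n\Big[J_k\big(g(x)-[f]_k(x)\big)\big(\xi_{[f]_k}+3\eta\lambda_k\big)\Big]\ge-t_k.$$
3. Return a feasible $\hat Q$ that minimizes $\mathbb E_nf$ to within $1/n$.

**Algorithm 2 (Besov balls).** For a dyadic cube $I$, let $N_{I,a}$ be the number of $x_i$ in $I\times\{a\}$. Return any $f\in\bar B$ such that, for all actions $a$ and all dyadic cubes of volume $|I|\ge1/n$,
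$$\big|n\,\mathbb E_n[1_{I\times\{a\}}(x)\,\xi_f]\big|\le\sqrt{2N_{I,a}\log(4|\mathcal A|n^2)}. \tag{3}$$

Algorithm 2 does not need to know $\kappa$. For OPE it is a convex feasibility problem.

### 4.2 Main Results

**Theorem 1 (Upper bounds).** Suppose Assumptions 1 and 2 hold. For both OPE and OPL, with probability at least $1-3/n$,
$$\|\hat Q-Q\|_1\le C\ell^C\epsilon_n$$
in each of the following cases.

(a) $\mathcal F$ satisfies (2), $\mu$ is arbitrary, $\hat Q$ is given by Algorithm 1, and
$$\epsilon_n=(D/n)^{1/(r_*\vee(2+\beta))}.$$

(b) $\mathcal F=\bar B$, $\mu$ is regular, $\hat Q$ is given by Algorithm 2, and
$$\epsilon_n=n^{-\frac{\alpha}{2\alpha+d}}\vee n^{-\frac{\tau+d/r_*}{2\tau+d}}.$$
For OPL, part (b) assumes the all-policy form of Assumption 2.

**Theorem 2 (Lower bounds).** Let $\kappa>2$ and $|\mathcal A|=2$. In each case below, every OPL algorithm has $\mathbb E\,\mathrm{SubOpt}\ge c\ell^{-C}\epsilon_n$ on some instance that satisfies Assumption 1 and the all-policy form of Assumption 2 with $\kappa_0=\kappa$. The algorithm may know $\mu$ and $\rho$.

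1. $\mathcal F$ is a suitable class of $2^D$ functions, where $D=k^d\le n$ for an integer $k\ge1$, and $\epsilon_n=(D/n)^{1/r_*}$.
2. $\mathcal F=\bar B$ and $\epsilon_n=n^{-\alpha/(2\alpha+d)}\vee n^{-1/r_*}$.
3. $\mathcal F=\bar B$, $\mu$ is uniform, and $\epsilon_n$ is as in Theorem 1(b).

If $r_*>2$, the terms containing $r_*$ are also lower bounds for OPE, with $D=1$ in case 1.

If $\kappa>6$, these bounds also hold in the data model of the thesis, with $r_*(\kappa/3,\gamma)$ in place of $r_*$. That is, $\mu$ is the discounted occupancy of an unknown behaviour policy and $\kappa_\mu\le\kappa$. In case 3, this $\mu$ is regular rather than uniform.

The table lists OPL sample complexities at fixed $\kappa$ and $\gamma$.

| Work | Class | Additional condition | Sample complexity |
|---|---|---|---|
| Nguyen-Tang (2021) | ReLU networks | Besov dynamic closure | $\tilde O(\epsilon^{-2-2d/\alpha})$ |
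| Xie and Jiang (2021) | finite | bounded transition densities | $\tilde O(\epsilon^{-4}\log\lvert\mathcal F\rvert)$ |
| This paper | finite | none | $\tilde\Theta(\epsilon^{-r_*}\log\lvert\mathcal F\rvert)$ |
| This paper | Besov | none | $\tilde\Theta(\epsilon^{-\max\{2+d/\alpha,\ r_*\}})$ |
| This paper | Besov | regular $\mu$ | $\tilde\Theta\big(\epsilon^{-\max\{2+\frac d\alpha,\ \frac{2\tau+d}{\tau+d/r_*}\}}\big)$ |

We draw three consequences.

First, the last row is the sample complexity of regression under the $L^{r_*}$ loss. Its exponent equals $2+d/\alpha$ exactly when $r_*\le p(1+2\alpha/d)$. As $\gamma\to1$, it tends to $2+d/\tau$, the exponent of the Hölder class of smoothness $\tau$ into which the Besov ball embeds. So at long horizons and without closure, knowing that the rough part of $Q^*$ is spatially small no longer helps. For example, take $\kappa=10$, $\gamma=0.99$, $d=4$, $\alpha=3$ and $p=2$. Then $r_*\approx110$ and the optimal exponent is about $5.79$. The usual regression exponent is $3.33$, and the thesis obtains $4.67$ with closure.

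Second, in the data model of the thesis, realizability always gives a polynomial rate for the classes in (2). However, the degree of the polynomial is unbounded in the horizon, even for two functions, two actions and $\kappa_\mu\le7$.

Third, a contraction argument does not find the right exponent. The Bellman operator is $\gamma\kappa^{1/r}$-Lipschitz in $L^r(\mu)$, which suggests the exponent $\log\kappa/\log(1/\gamma)$. In the example this is about $229$. The value $r_*$ is smaller because it uses coverage at all times together.

## 5 Conclusion

Without closure, distribution shift and the horizon enter the exponent of the sample complexity, and (1) says exactly how. Some questions remain open. Our constants may be exponential in $r_*$, and we make no claim about running time. The exponent is exact for the coefficient of Assumption 2, whereas in terms of $\kappa_\mu$ our bounds use $r_*(\kappa_\mu/3,\gamma)$ and $r_*(\kappa_\mu,\gamma)$. For the scalar OPE value, we prove optimality only when the term containing $r_*$ dominates.

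## 6 Proofs

The proof has four steps: an inequality for Markov kernels, the two upper bounds, and the lower bound.

### Step 1: A sharp inequality for power-bounded kernels

**Lemma 1.** Let $P$ be a Markov kernel on $\mathcal X$ with $\mu P^t\le\kappa\mu$ for all $t\ge1$. Suppose $r>1$ and $\bar\gamma\in(0,1)$ satisfy (1), with $\bar\gamma$ in place of $\gamma$. Then every bounded $u\ge0$ satisfies
$$\bar\gamma\int u^{r-1}\,Pu\,d\mu\le\int u^r\,d\mu.$$

*Proof.* Let $v=u^r$ and normalize so that $\int v\,d\mu=1$. Put $c_t=\int v\,d(\mu P^t)\le\kappa$. By Jensen's inequality,
$$I:=\int u^{r-1}Pu\,d\mu\le\int v^{1-1/r}(Pv)^{1/r}\,d\mu.$$
If $c_1\le1$, Hölder's inequality gives $I\le1$. So assume $c_1>1$.

Let $g_t=\kappa^{-1}\,d(\mu P^t)/d\mu\in[0,1]$. Then
$$A:=\int g_tv\,d\mu=c_t/\kappa,\qquad B:=\int g_t\,Pv\,d\mu=c_{t+1}/\kappa.$$
Hölder's inequality, applied separately to $g_t\mu$ and $(1-g_t)\mu$, gives
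$$I\le A^{1-1/r}B^{1/r}+(1-A)^{1-1/r}(c_1-B)^{1/r}. \tag{4}$$
Choose a sequence of times, with repetitions allowed, along which $c_t\to\sup_{t'\ge1}c_{t'}$ and $c_{t+1}$ converges. In the limit, (4) holds for a pair with $B\le A\le1$ and $c_1\le\kappa A$.

The right side of (4) is nondecreasing in $B$ for $B\le Ac_1$, so we may replace $B$ by $A$. Hence
$$I\le A+(1-A)^{1-1/r}\big((\kappa-1)A\big)^{1/r}.$$
If $A=1$ we are done. Otherwise set $\chi=A/(1-A)$, so that
$$I\le\frac{\chi+((\kappa-1)\chi)^{1/r}}{1+\chi}.$$
For $y\ge0$ we have $(1+y)^r\ge y\,r^r/(r-1)^{r-1}$, with equality at $y=1/(r-1)$. Taking $y=(1-\bar\gamma)\chi$ and using (1), we obtain $\bar\gamma((\kappa-1)\chi)^{1/r}\le1+(1-\bar\gamma)\chi$. Therefore $\bar\gamma I\le1$. $\square$

Let $G(r,\bar\gamma)$ be the logarithm of the ratio of the right side of (1) to its left side. Then $G(r_*,\gamma)\ge0$ and
$$\partial_rG=\log\frac r{r-1}+\log\frac1{\bar\gamma}\ge\log\frac1{\bar\gamma}.$$
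Also, $\partial_{\bar\gamma}G$ is bounded for bounded $r$ and for $\bar\gamma$ near $\gamma$. So when $r_*+1/\ell\le r\le C$, the lemma applies with $\bar\gamma=\gamma/(1-c/\ell)$. For every policy $\pi$ covered by Assumption 2 and every bounded $u\ge0$, we get
$$\mathbb E\big[u(x)^{r-1}\big(u(x)-\gamma(\pi u)(s')\big)\big]\ge\frac c\ell\|u\|_r^r,\qquad \|P^\pi u\|_r\le\kappa\|u\|_r. \tag{5}$$
The second inequality follows from Jensen's inequality.

### Step 2: General classes (Theorem 1(a))

**Step 2.a: Concentration.** Fix $k$ and $f',g\in\mathcal F_k$. Let $w=J_k(g-f')$ and $Y=w(x)(\xi_{f'}+3\eta\lambda_k)$. Then $0\le w\le\lambda_k^{r-1}$, $|Y|\le3w$, and $\mathbb EY^2\le9\lambda_k^{r-1}\mathbb Ew$.

Let $L_k$ be the logarithm in the definition of $t_k$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$, all such $Y$ satisfy
$$|(\mathbb E_n-\mathbb E)Y|\le\sqrt{\frac{18\lambda_k^{r-1}L_k\,\mathbb Ew}{n}}+\frac{4\lambda_k^{r-1}L_k}{n}\le\eta\lambda_k\mathbb Ew+t_k. \tag{6}$$
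We work on this event.

Since $|\xi_{[f]_k}-\xi_f|\le2\eta\lambda_k$, the choice $f'=[Q]_k$ gives $\mathbb EY\ge\eta\lambda_k\mathbb Ew$. By (6), $Q$ is feasible.

Now let $f$ be any feasible function, and put $w_k=J_k([Q]_k-[f]_k)$. Feasibility, (6) and $\mathbb E[w_k\xi_Q]=0$ give
$$\mathbb E[w_k(\xi_Q-\xi_f)]\le6\eta\lambda_k\mathbb Ew_k+2t_k. \tag{7}$$

**Step 2.b: Feasible functions are almost above $Q$.** Let $\Delta=Q-f$, $u=\Delta\vee0$ and $w=\sum_kw_k$. Both $w_k$ and $J_k(\Delta)$ vanish unless $u>\lambda_k/4$, and they differ by at most $2r\eta\lambda_k^{r-1}$. The sum $\sum_kJ_k(\Delta)$ telescopes to within $1/n$ of $u^{r-1}$. Summing geometric series gives
$$|w-u^{r-1}|\le C\eta u^{r-1}+1/n,\qquad\sum_k\lambda_kw_k\le Cu^r. \tag{8}$$

In both tasks $V_Q=\pi Q$ and $V_f\ge\pi f$, so $V_Q-V_f\le\pi u$. This is why only the target policy needs coverage. Since $w\ge0$ and $w$ vanishes where $\Delta\le0$, (5) and (8) yield
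$$\mathbb E[w(\xi_Q-\xi_f)]\ge\mathbb E\big[w(x)\big(u(x)-\gamma(\pi u)(s')\big)\big]\ge\Big(\frac c\ell-C\eta\Big)\|u\|_r^r-\frac1n.$$
By (7) and (8), the left side is at most $C\eta\|u\|_r^r+2\sum_kt_k$.

Because $r\ge2+\beta$, (2) gives $t_k\le C\ell^CD/n$. As $\eta\le\ell^{-2}$, we conclude that $\|u\|_r^r\le C\ell^CD/n$. The increment $1/\ell$ in $r$ changes $(D/n)^{1/r}$ by only a constant factor. Thus $\|u\|_1\le C\ell^C\epsilon_n$.

**Step 2.c: The minimizer is close to $Q$.** Apply Hoeffding's inequality on a net of radius $(D/n)^{1/(2+\beta)}$. With probability at least $1-1/n$, this gives $\sup_{f\in\mathcal F}|(\mathbb E_n-\mathbb E)f|\le C\ell\epsilon_n$. Since $Q$ is feasible, $\mathbb E_n\hat Q\le\mathbb E_nQ+1/n$. Therefore
$$\|\hat Q-Q\|_1=2\,\mathbb E[(Q-\hat Q)\vee0]+\mathbb E[\hat Q-Q]\le C\ell^C\epsilon_n.\qquad\square$$

### Step 3: Besov balls (Theorem 1(b))

Let $r=r_*+1/\ell$ and $r'=r/(r-1)$. Given $x$, the residual $\xi_Q$ is centred and lies in an interval of length at most 2. There are at most $2n|\mathcal A|$ tests in (3). By Hoeffding's inequality, $Q$ passes them all with probability at least $1-1/n$. Let $f\in\bar B$ also pass them, and put $\Delta=Q-f$.

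**Step 3.a: An adaptive partition.** For a dyadic cube $J$ of side $h$, define $\sigma_J=\sigma_h=\sqrt{\ell/(nh^d)}$. Let $E(J)$ be the maximum over $a$ of the error of best uniform polynomial approximation to $\Delta(\cdot,a)$ on $J$, as in Lemma 2 below. Starting from $\mathcal S$, split a cube whenever $E(J)>\sigma_J$. Put
$$h_*=(\ell/n)^{1/(2\tau+d)},\qquad h_0=(\ell/n)^{1/(2\alpha+d)}.$$
By Lemma 2, a split cube has side $h\ge ch_*$, so the process ends. For $p<\infty$, the same lemma shows that the split cubes of side $h$ have total volume at most $\min\{1,C(h^\alpha/\sigma_h)^p\}$.

Let $\sigma$ be the function equal to $\sigma_J$ on each final cube $J$. Every final cube other than $\mathcal S$ has a split parent, so
$$\|\sigma\|_r^r\le C\sum_{\text{dyadic }h\in[ch_*,1]}\sigma_h^r\min\{1,(h^\alpha/\sigma_h)^p\}.$$
There are at most $C\ell$ terms. Those with $h\ge h_0$ are at most $h_0^{\alpha r}$. For $h\le h_0$ the summand is a constant times a power of $h$, so it is largest at an endpoint. The endpoint values are $h_0^{\alpha r}$ and $Ch_*^{\tau r+d}$. Hence
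$$\|\sigma\|_r\le C\ell^C\epsilon_n. \tag{9}$$
For $p=\infty$ we have $h_*=h_0$, and (9) is immediate.

Divide each final cube $J$ into $\eta^{-d}$ equal dyadic cubes $I$. Let $\bar\Delta$ equal, on $I\times\{a\}$, the value of $\Delta(\cdot,a)$ at the centre of $I$. By equivalence of norms, the oscillation on $I$ of a polynomial of bounded degree is at most $C\eta$ times its mean absolute value on $J$. Therefore, on $J\times\{a\}$,
$$|\Delta-\bar\Delta|\le b:=\frac{C\eta}{|J|}\int_J|\Delta(s,a)|\,ds+C\sigma_J.$$
Let $u=|\bar\Delta|$. Jensen's inequality and the regularity of $\mu$ give $\|b\|_r\le C\eta(\|u\|_r+\|b\|_r)+C\|\sigma\|_r$. Consequently,
$$\|b\|_r\le C\eta\|u\|_r+C\|\sigma\|_r. \tag{10}$$

**Step 3.b: Uniform concentration.** Every cube $I$ is a union of cubes from a deterministic dyadic grid whose side is of order $\eta h_*$. The grid cubes have volume $v$ with $nv\ge n^c$. A *cell* is a grid cube paired with an action, and a *step function* is a function constant on cells.

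Let $\pi_0$ be the target policy for OPE and the uniform policy for OPL. We claim that, with probability at least $1-2/n$, all step functions $w,g$ satisfy
$$\big|(\mathbb E_n-\mathbb E)[w(x)g(x)]\big|+\big|(\mathbb E_n-\mathbb E)[w(x)(\pi_0g)(s')]\big|\le\eta\|w\|_{r'}\|g\|_r. \tag{11}$$

Let $e_i$ be the indicator vector of the cell of $x_i$. Let $p_i$ be the distribution of the cell of $(s_i',a')$ when $a'\sim\pi_0(\cdot|s_i')$. The two bilinear forms in (11) are given by the centred averages $W_1$ of $e_ie_i^\top$ and $W_2$ of $e_ip_i^\top$.

These summands have spectral norm at most one. Their second-moment matrices have norm at most $Cv$, because $p_ip_i^\top\preceq\operatorname{diag}(p_i)$ and $\mu P^{\pi_0}\le\kappa\mu$. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) gives, with the stated probability,
$$\|W_j\|_{2\to2}\le Cv\sqrt{\ell/(nv)},\qquad j=1,2.$$
The bound for $W_1$ shows that every cell has empirical mass at most $Cv$. Hence $\|W_j\|_{\infty\to\infty}\le Cv$. By the Riesz–Thorin theorem,
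$$\|W_j\|_{r\to r}\le Cv\,(\ell/(nv))^{1/r}=o(\eta v).$$
This proves (11), since every cell has $\mu$-mass of order $v$. Applying (11) to indicators also gives $N_{I,a}\le Cn|I|$.

**Step 3.c: Testing the error.** Take $w=\operatorname{sign}(\bar\Delta)u^{r-1}$. Both $Q$ and $f$ satisfy (3), so
$$\mathbb E_n[w(\xi_Q-\xi_f)]\le C\sum_{I,a}|w(I,a)|\sqrt{|I|\ell/n}\le C\eta^{-d/2}\|u\|_r^{r-1}\|\sigma\|_r. \tag{12}$$

Let $\tilde\pi$ be the target policy for OPE, and a greedy policy for $u+b$ for OPL. Pointwise,
$$w(\xi_Q-\xi_f)\ge u(x)^{r-1}\big[u(x)-b(x)-\gamma\,(\tilde\pi(u+b))(s')\big].$$
In both tasks, $\tilde\pi(u+b)=\pi_0g$ for a step function $g$ with $\|g\|_r\le C\|u+b\|_r$. For OPL, take $g=\max_a(u+b)(\cdot,a)$. We apply (11) to each term and then use (5):
$$\mathbb E_n[w(\xi_Q-\xi_f)]\ge\|u\|_r^{r-1}\Big[\Big(\frac c\ell-C\eta\Big)\|u\|_r-C\|b\|_r\Big].$$
Together with (10) and (12), this gives $\|u\|_r+\|b\|_r\le C\ell^C\|\sigma\|_r$. By (9), $\|\Delta\|_1\le\|\Delta\|_r\le C\ell^C\epsilon_n$. $\square$

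### Step 4: The lower bounds (Theorem 2)

We build a chain of levels whose mass decreases geometrically. Under action 1, a *free* state moves up one level and becomes *trapped*, so the true concentration stays bounded. The learner cannot tell the two types apart. It therefore sees a chain that climbs through all the levels, and an error at the rarely observed top level reaches the bottom.

**Step 4.a: Levels.** Let $\delta=1/\ell$ and $\gamma_\delta=\gamma(1-\delta)$. The parameters are integers $k\ge1$ and $1\le T\le C\ell$, and an amplitude $0<\theta\le c\delta$. If $r_*>2$, then (1) holds with equality at $r_*$, and we set
$$\chi=\frac1{(r_*-1)(1-\gamma)},\qquad\lambda=(\kappa-1)\chi,\qquad z=\frac{1+(1-\gamma_\delta)\chi}{\gamma_\delta}.$$
At $\delta=0$, these give $z=r_*/((r_*-1)\gamma)>1$ and $z^{r_*}=\lambda$. Hence $z^j\asymp\lambda^{j/r_*}$ for $j\le T$. If $r_*=2$, we use only $T=1$ and set $\lambda=z=1$. Write $\Lambda=\lambda^{T-1}$.

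The levels are $0,\dots,T$. For $0\le j<T$, let $\nu_j=c_1\lambda^{-j}$, where $c_1$ is a small constant. The table gives the $\mu$-mass and the successor of each type under each action. Design U proves the exact bounds, and design O proves the bounds for occupancy measures.

| Type | Action 1 | Action 0, design U | Action 0, design O |
|---|---|---|---|
| free, level $j$ | $\nu_j$; trapped, level $j+1$ | $\nu_j$; exit | $\nu_j$; free, level $j$ |
| trapped, level $j+1$ | $\frac{\nu_j}{\kappa-1}$; trapped, level $j+1$ | $\frac{\nu_j}{\kappa-1}$; exit | $\nu_j$; free, level $j$ |

Let $m_j$ be the total mass of level $j$. Then $m:=\sum_jm_j\le Cc_1$ and $m_T\asymp1/\Lambda$.

**Step 4.b: Amplitudes.** Set $\theta_j=\theta z^{j-T}$ for $j\ge1$, and $\theta_0=\gamma_\delta\theta_1\asymp\theta\Lambda^{-1/r_*}$. For a bit $b\in\{0,1\}$, put $v_b(j)=b\theta_j$, except that $v_b(0)=(1+b)\theta_0/2$ for OPL.

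For each level, type and action, let $Y_b$ be $\gamma_\delta$ times the value of $v_b$ at the successor level. For an exit, let $Y_b=0$. Let $\bar Y_b(j,a)$ be the average of $Y_b$ over the types at level $j$, weighted by their masses under action $a$. Define
$$A_b(j,1)=b\theta_j,\qquad A_b(j,0)=\bar Y_b(j,0)+\begin{cases}\theta_0/2-\bar Y_0(0,0),&j=0,\\-\theta_j,&j\ge1.\end{cases}$$
Then $|A_b(j,a)|\le2\theta_j$. We need two properties.

(P1) *For OPE with the policy that always takes action 1, $v_b(j)=A_b(j,1)$. For OPL, $v_b(j)=\max_aA_b(j,a)$, and at level 0 action $b$ is better by at least $(1-\gamma)\theta_0/2$.*

The OPE statement is immediate. For OPL, action 0 never leads upward, so $A_b(j,0)\le0$ for $j\ge1$. At level 0, $A_0(0,0)=\theta_0/2$ and $A_1(0,0)\le(1+\gamma)\theta_0/2$.

(P2) *The difference $A_b(j,a)-\bar Y_b(j,a)$ does not depend on $b$ unless $(j,a)=(T,1)$, where it equals $(1-\gamma_\delta)b\theta$.*

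For $a=0$ this is the definition. For $(j,a)=(0,1)$ the difference is zero by the choice of $\theta_0$. For $1\le j<T$, the ratio of trapped to free mass under action 1 is $\chi$. So the difference is $b\theta_j\big(1-\gamma_\delta\frac{z+\chi}{1+\chi}\big)=0$. Level $T$ contains only trapped states, which gives the stated value.

**Step 4.c: The MDPs.** Place disjoint cubes $C_0,\dots,C_T$ in $\{s_1\le1/4\}$. Their sides are $h_j=m_j^{1/d}$ in the *regular geometry* and $h_j=1/(4T+4)$ in the *irregular geometry*. Both choices fit when $c_1$ is small. Each cube has a rescaled coordinate $y\in[0,1]^d$.

Let $S_+=\{\frac12\le s_1\le\frac58\}$ and $S_-=\{\frac34\le s_1\le\frac78\}$. Fix a constant $c_2>0$ and a smooth $Q_0:\mathcal S\to[\frac14,\frac34]$ with $\|Q_0\|_B\le\frac34$. We require $Q_0=\frac12$ on $\{s_1\le\frac14\}$ and $Q_0=\frac12\pm c_2$ on $S_\pm$.

Divide $[0,1]^d$ into $D=k^d$ equal subcubes. Let $\Phi$ be the sum of rescaled copies of a fixed nonzero smooth bump $0\le\phi\le1$, one supported inside each subcube. For $\omega\in\{0,1\}^D$, let $\omega(y)$ be the bit of the subcube containing $y$. Define
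$$Q_\omega(s,a)=Q_0(s)+A_{\omega(y)}(j,a)\,\Phi(y)\quad\text{for }s\in C_j,$$
and $Q_\omega=Q_0$ elsewhere. The $\theta_j$ grow geometrically and $h_j\ge ch_T$. So Lemma 3 below shows that $Q_\omega\in\bar B$ whenever
$$\theta\,h_T^{-\tau}k^\alpha\le c. \tag{13}$$

*Hidden types.* Refine the subcubes into congruent blocks $K$, on each of which $\Phi$ is within $\zeta$ of a constant $\Phi_K\in[0,1]$. Let $K_j$ be the copy of $K$ in $C_j$. Cut each $K_j$ into $L$ equal slabs along the first coordinate, and regard that coordinate as a circle within each slab.

The trapped part of a slab is an arc whose relative length is the share of trapped states in $m_j$. The rest of the slab is free. The starting points of the arcs are independent and uniform. Each realization of the arcs defines one MDP for each $\omega$.

*Data distribution.* On the part of $C_j$ of each type, $\mu(\cdot,a)$ is uniform with the tabulated mass. The remaining mass $1-m$ is uniform over the states outside the cubes and the two actions. In design U, $\mu$ does not depend on the arcs. In the regular geometry, $\mu$ is uniform for design U, and it has density in $[1/\kappa,1]$ for design O.

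*Transitions.* States outside the cubes are absorbing. From $K_j$, if the successor is at level $j'$, the process moves with probability $1-\delta$ to a uniform point of the successor's type in $K_{j'}$. The remaining probability $e$ equals $\delta$, or 1 for an exit. With probability $e/2\pm t$ the process moves to a uniform point of $S_\pm$, where
$$t=\frac{(\bar Y_b-Y_b)\,\Phi_K}{2\gamma c_2},\qquad b=\omega(y).$$
We have $|t|\le\delta/2$ because $\theta\le c\delta$. For each $(j,a,K)$, the tilt $t$ averages to zero over the types.

*Rewards.* Rewards are Bernoulli with mean $Q_\omega(x)-\gamma\,\mathbb E[V_{Q_\omega}(s')\mid x]$. Outside the cubes this equals $(1-\gamma)Q_0$. On $K_j$, by (P1) and the choice of $t$, it equals
$$\frac{1-\gamma}2+\big(A_b(j,a)-\bar Y_b(j,a)\big)\Phi_K+O(\zeta). \tag{14}$$
For small $\zeta$, all these means lie in $[\frac{1-\gamma}4,\frac{3(1-\gamma)}4]$. By construction, $Q_\omega$ solves the Bellman equation. So it is the target for every realization of the arcs.

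**Step 4.d: Coverage.** The free part of $K_j$ and the trapped part of $K_{j+1}$ form a component that no mass enters from outside. Under any sequence of policies, the state law stays uniform on each of these two parts.

In design U, let $\rho$ put mass $\nu_0$ uniformly on $C_0$ and the rest uniformly outside the cubes. At time zero, the density ratio on $C_0$ is at most one. Start from either $\mu$ or $\rho$. After the first step, the mass in a component is all trapped, and it is at most
$$\Big(\nu_j+\frac{\nu_j}{\kappa-1}\Big)|K|=\kappa\cdot\frac{\nu_j|K|}{\kappa-1}.$$
So the density ratio on the cubes is at most $\kappa$. Outside the cubes, inflow adds at most $8m$ to the state density. The ratio there is at most $2(1+8m)/(1-m)$, which is below $\kappa$ for small $c_1$.

In design O, let $\mu_S$ be the state marginal of $\mu$, and set $\rho=(\mu_S-\gamma\mu P)/(1-\gamma)$. On the cubes the table gives $\mu P=(1-\delta)\mu_S$, so $\rho=\frac{1-\gamma_\delta}{1-\gamma}\mu_S$. Outside the cubes the tilts cancel, and
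$$\rho=\mu_S-\frac{\gamma\delta m}{2(1-\gamma)}\big(\mathrm{Unif}(S_+)+\mathrm{Unif}(S_-)\big)\ge0.$$
Thus $\rho$ is a probability measure that depends on neither $\omega$ nor the arcs. Since $\mu_S=(1-\gamma)\rho+\gamma\mu P$, the measure $\mu$ is the discounted occupancy of the policy $\mu(a|s)$.

In this design, a component has mass at most $(1+O(\delta))\big(3+\frac1{\kappa-1}\big)\nu_j|K|$ at all times. Each of its type-action pairs has $\mu$-mass at least $\nu_j|K|/(\kappa-1)$. The ratio on the cubes is therefore at most $(1+O(\delta))(3\kappa-2)\le3\kappa$, and the bound outside the cubes is unchanged. Building design O with $\kappa/3$ in place of $\kappa$ gives $\kappa_\mu\le\kappa$.

**Step 4.e: Indistinguishability.** Drop the $O(\zeta)$ term in (14). This changes the law of the sample by $O(n\zeta)$ in total variation.

Generate each observed state in the cubes by first choosing its level, type, block and slab, and then a uniform point of that type in the slab. The first choices do not depend on the arcs. Two of the at most $2n$ slabs coincide with probability at most $2n^2/L$. When they are distinct, averaging over the arcs makes the points independent and uniform in their slabs, whatever their types.

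So, after averaging over the arcs, the sample is within $O(n\zeta+n^2/L)$ in total variation of a product law $\mathbb P_\omega^{\otimes n}$. Under this law, the position of a state within its block carries no information about its type. We choose $\zeta$ and $L$ so that this distance is below $1/8$.

Under $\mathbb P_\omega$ the tilts average out, so the law of $(x,s')$ does not depend on $\omega$. Given $(x,s')$, the reward is Bernoulli with the mean in (14). By (P2), flipping one bit changes this mean by at most $\theta$, on a set of mass at most $C/(\Lambda D)$. The Kullback–Leibler divergence between the two product laws is thus at most $Cn\theta^2/(\Lambda D)$. Suppose that
$$n\theta^2\le c\Lambda D. \tag{15}$$
By Pinsker's inequality, the averaged sample laws for neighbouring $\omega$ are then within $1/2$ in total variation.

We now use Assouad's argument. For uniform $\omega$ and each state of $C_0$, any learner selects the action $1-\omega(y)$ with probability at least $1/4$. By (P1), this costs at least $(1-\gamma)\theta_0\Phi(y)/2$. The measure $\rho$ is uniform on $C_0$ with mass at least $c_1$, and $\int\Phi=\int\phi$. Hence some instance has
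$$\mathbb E\,\mathrm{SubOpt}\ge c\theta_0\ge c\,\theta\Lambda^{-1/r_*}. \tag{16}$$
For OPE with $D=1$, the two policy values differ by at least $c\theta_0$ and do not depend on the arcs. Le Cam's two-point argument gives the same bound.

**Step 4.f: Choosing the parameters.** If $r_*>2$, then $\Lambda$ can match any number in $[1,n]$ up to a constant factor, with $T\le C\ell$. Each row below satisfies (15) and $\theta\le c\delta$. The last three rows also satisfy (13).

| Use | Geometry | $k$ | Order of $\Lambda$ | $\theta/c$ | Order of (16) |
|---|---|---|---|---|---|
| case 1, $r_*>2$ | regular | $D^{1/d}$ | $n/D$ | $\ell^{-1}$ | $\ell^{-1}(D/n)^{1/r_*}$ |
| case 1, $r_*=2$ | regular | $D^{1/d}$ | $1$ | $\ell^{-1}\sqrt{D/n}$ | $\ell^{-1}\sqrt{D/n}$ |
| cases 2 and 3 | regular | $\lceil n^{1/(2\alpha+d)}\rceil$ | $1$ | $k^{-\alpha}$ | $n^{-\alpha/(2\alpha+d)}$ |
| case 2, $r_*>2$ | irregular | $1$ | $n$ | $\ell^{-1-\tau}$ | $\ell^{-1-\tau}n^{-1/r_*}$ |
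| case 3, $r_*>2$ | regular | $1$ | $n^{d/(2\tau+d)}$ | $\Lambda^{-\tau/d}$ | $n^{-(\tau+d/r_*)/(2\tau+d)}$ |

In case 1 the class is $\{Q_\omega\}$. In cases 2 and 3 with $r_*=2$, the third row already gives the dominant term. $\square$

## Technical Lemmas

Let $\mathcal D_h$ be the set of dyadic cubes of side $h$. Let $E_p(g,J)$ be the $L^p(J)$ distance from $g$ to the polynomials of degree less than $M$ in each variable.

**Lemma 2.** If $g$ is continuous, then $\|(E_\infty(g,J))_{J\in\mathcal D_h}\|_{\ell^p}\le Ch^\tau\|g\|_B$.

*Proof.* We use the summed Whitney inequality (DeVore and Popov, 1988),
$$\|(E_p(g,J))_{J\in\mathcal D_h}\|_{\ell^p}\le C\omega_M(g,h)_p\le Ch^\alpha\|g\|_B.$$
Let $q_J$ be a best $L^p(J)$ approximant. For a child $J'$ of $J$, equivalence of norms gives $\|q_J-q_{J'}\|_{L^\infty(J')}\le C|J|^{-1/p}E_p(g,J)$. By continuity, $q_{J'}(s)\to g(s)$ as $J'$ shrinks to $s$. Telescoping gives
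$$E_\infty(g,J)\le C\sum_{i\ge0}(2^{-i}h)^{-d/p}\max_{J'\in\mathcal D_{2^{-i}h},\ J'\subset J}E_p(g,J').$$
By Minkowski's inequality, the $\ell^p$ norm over $J$ is at most $C\sum_i(2^{-i}h)^\tau\|g\|_B$. $\square$

**Lemma 3.** Let $g=\sum_ic_i\phi((s-s^{(i)})/h)$ with $h\le1$ and disjoint supports. Then $\|g\|_B\le Ch^{-\tau}\|(c_i)\|_{\ell^p}$.

*Proof.* The $L^p$ norms of $g$ and of its $M$-th derivatives give $\omega_M(g,t)_p\le Ch^{d/p}\|(c_i)\|_{\ell^p}\min\{1,(t/h)^M\}$. Insert this into the definition of the norm and use $0<\alpha<M$. $\square$

## References

- Birman, M. and Solomjak, M. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*.
- Chen, J. and Jiang, N. (2019). Information-theoretic considerations in batch reinforcement learning. *ICML*.
- Chen, X., Jiao, Y., Kang, L., Yang, J. Z. and Zhong, C. (2026). Offline deep $Q^*$ estimation with diffusion models. arXiv:2608.14401.
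- Chen, X. and Qi, Z. (2022). On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. arXiv:2201.06169.
- de Farias, D. and Van Roy, B. (2003). The linear programming approach to approximate dynamic programming. *Operations Research*.
- DeVore, R. and Popov, V. (1988). Interpolation of Besov spaces. *Trans. AMS*.
- Donoho, D., Johnstone, I., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? *JRSS B*.
- Foster, D., Krishnamurthy, A., Simchi-Levi, D. and Xu, Y. (2022). Offline reinforcement learning: fundamental barriers for value function approximation. arXiv:2111.10919.
- Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091.
- Munos, R. and Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *JMLR*.
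- Nemirovski, A. (2000). Topics in non-parametric statistics. *Saint-Flour Lecture Notes*.
- Nguyen-Tang, T. (2021). *On Practical Reinforcement Learning: Provable Robustness, Scalability, and Statistical Efficiency*. PhD thesis, Deakin University. arXiv:2203.01758.
- Nguyen-Tang, T., Gupta, S., Tran-The, H. and Venkatesh, S. (2021). Sample complexity of offline reinforcement learning with deep ReLU networks. arXiv:2103.06671.
- Nickl, R. and Pötscher, B. (2007). Bracketing metric entropy rates and empirical central limit theorems for function classes of Besov- and Sobolev-type. *J. Theoretical Probability*.
- Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*.
- Suzuki, T. (2019). Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces. *ICLR*.
- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*.
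- van der Laan, L. and Kallus, N. (2025). Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.
- van der Laan, L., Syrgkanis, V. and Kallus, N. (2026). Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.
- Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*.
- Zanette, A. and Wainwright, M. (2022). Bellman residual orthogonalization for offline reinforcement learning. *NeurIPS*.
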